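# The Sample Complexity of Neural Networks under Adversarial and Random Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed neural network may lose some connections to an attacker and others to chance. We determine how many samples are needed to learn the weights that best tolerate both. An adversary who sees the input deletes one of $B$ permitted sets of edges, and every edge then fails independently with probability $p$. For fully connected threshold networks, under mild conditions on the parameters, we show that the worst-case sample complexity is

$$\tilde\Theta\Big(\epsilon^{-2}\sum_{v} f_v\min\{f_v,\ \log B,\ 1/p\}\Big),$$

where $f_v$ is the fan-in of neuron $v$. The lower bound holds for every learning rule. Thus adversarial faults make learning polynomially harder, and any constant rate of random faults removes this cost up to logarithmic factors, at every depth and with no bound on the weights. For ReLU networks with $W$ edges, the purely adversarial complexity is $\Theta(W^2/\epsilon^2)$ in the worst case. Random faults reduce it to $W^{1+o(1)}$ at depth $o(\log W/\log\log W)$, but it can remain almost quadratic at depth $O(\log W)$.

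## 1. Introduction

The hardware that runs a neural network is subject to accidental failures (Phatak & Koren, 1995) and to deliberate attacks on its weights (Rakin et al., 2019). A network that withstands these faults on its training set need not withstand them on new inputs. Fault tolerance must therefore generalize, and this may take more data than accuracy alone.

Wu, Wang and Grama (2024) introduced *fault-tolerant PAC learning* to measure this cost. They proved that purely random faults cost nothing. For threshold networks with $W$ edges and an arbitrary family of adversarial edge deletions, they proved that $\tilde O(W^2/\epsilon^2)$ samples suffice, compared with $\tilde O(W/\epsilon^2)$ without faults. They gave no lower bound for deletions and left ReLU networks open. Their framework also allows both kinds of fault to occur together. There their bound is quadratic in the number of choices open to the adversary, which can be $2^W$.

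This paper treats the combined problem. Let $h_{\mathbf w}$ be a network with edge set $E$, and let $\mathbf w_A$ be $\mathbf w$ with the weights in $A\subseteq E$ set to zero. Given a family $\mathcal S$ of subsets of $E$ and a rate $p$, the faulty loss is

$$\ell(\mathbf w;\mathbf x,y)=\max_{A\in\mathcal S}\ \Pr_R\big[h_{\mathbf w_{A\cup R}}(\mathbf x)\neq y\big],\tag{1}$$

where $R$ contains each edge independently with probability $p$. The learner must output weights whose expected loss is within $\epsilon$ of the best possible.

**Our contributions.** For threshold networks we give matching upper and lower bounds in terms of the architecture, $|\mathcal S|$, $p$ and $\epsilon$. The table shows the case of depth $L$, with width and input dimension $N$, so that $W\approx LN^2$. The factor $\epsilon^{-2}$ is omitted, and Theorem 2 states the conditions for the lower bounds.

| Faults | Wu et al. (2024) | This paper |
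|---|---|---|
| Adversarial, any $\mathcal S$ | $\tilde O(L^2N^4)$ | $\Theta(LN^3)$ |
| Adversarial, $B$ patterns, $W^2\le B\le 2^N$ | $\tilde O(L^2N^4)$ | $\tilde\Theta(W\log B)$ |
| Adversarial and random, any $\mathcal S$ | $\tilde O(\lvert\mathcal S\rvert^2W)$ | $\tilde\Theta(W\min\{N,1/p\})$ |

The last row shows that additional faults can make learning easier. At a constant rate $p$, tolerance to any deletion adversary can be learned from nearly as few samples as ordinary accuracy.

Altogether, we obtain: (i) a nearly linear upper bound for all threshold architectures under combined faults; (ii) a matching lower bound for all learning rules, tight up to a constant when $p=0$; (iii) the optimal worst-case bound for ReLU networks under adversarial deletions; and (iv) upper and lower bounds of the form $W\cdot p^{-\Theta(L)}$ for ReLU networks under combined faults. So the benefit of random faults decays with depth for ReLU networks, but not for threshold networks.

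**Related work.** The closest work is Wu et al. (2024). In robust learning, where the input is perturbed, proper learning can fail for VC classes (Montasser et al., 2019), while improper learners need only linearly many samples in the VC dimension (Montasser, 2026; Hanneke & Shaeiri, 2026). Improper learners do not apply here, because the output must be a weight vector on which the faults act.

Loss (1) has the form of a smoothed analysis (Spielman & Teng, 2004). Continuous noise is known to limit the capacity of networks (Maass & Orponen, 1998; Fathollah Pour & Ashtiani, 2022), and the latter paper leaves dropout noise to future work. Deletion noise is discrete, so (1) remains discontinuous in $\mathbf w$ and covering the weights by a grid does not work. Servedio (2007) and Diakonikolas & Servedio (2013) use anti-concentration to simplify a threshold function under one fixed distribution. We need a single description that is valid under exponentially many distributions. We obtain it from an approximate version of the dissociated-set argument of Tao & Vu (2009, Proposition 2.3).

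Our counting follows Baum & Haussler (1989) and Goldberg & Jerrum (1995). Our constructions use majority restoration (von Neumann, 1956) and store many bits in one weight (Bartlett et al., 1998). At $p=0$ our answer has the same order as the logarithm of the number of Boolean functions that the architecture computes (Baldi & Vershynin, 2019). That count alone gives no lower bound for learning.

## 2. Problem Formulation

An *architecture* is a directed acyclic graph whose nodes are input coordinates and neurons. Neuron $v$ has fan-in $f_v\ge1$, and $W=|E|=\sum_vf_v\ge2$. The *level* of a neuron is the length of the longest path to it, and the depth $L$ is the largest level. Each neuron applies its activation to the weighted sum of its inputs. The output neuron uses $\sigma(t)=1\{t\ge0\}$. The other neurons use $\sigma$ in a *threshold network*, and $t_+=\max\{t,0\}$ in a *ReLU network*. Inputs and weights are arbitrary real numbers. Biases can be modelled by edges from an input coordinate equal to 1.

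The *fully connected* architecture is that of Wu et al. It has $d$ inputs, $L-1$ hidden layers of $N$ neurons, one output neuron and no biases.

**Fault-types.** For a nonempty family $\mathcal S\subseteq2^E$ of *patterns* and $0\le p\le1/2$, let $\mathcal U_{\mathcal S,p}(\mathbf w)$ be the set of distributions of $\mathbf w_{A\cup R}$, for $A\in\mathcal S$. This is a fault-type in the sense of Wu et al., and its faulty loss is (1). The adversary knows $\mathbf w$, $\mathbf x$ and $y$, but not $R$.

**Example 1** (Adversarial deletions). *The case $p=0$ is the setting of Wu et al. (2024, Theorem 3).*

**Example 2** (Random deletions). *The case $\mathcal S=\{\emptyset\}$ is DropConnect (Wan et al., 2013), applied at inference time.*

**Fault-tolerant PAC learning.** For a distribution $\mathcal D$ on examples, write $\ell(\mathbf w;\mathcal D)$ for the expected loss. The sample complexity is the least $n$ for which some rule, given $n$ independent examples from any $\mathcal D$, outputs $\hat{\mathbf w}$ satisfying

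$$\ell(\hat{\mathbf w};\mathcal D)\le\inf_{\mathbf w}\ell(\mathbf w;\mathcal D)+\epsilon$$

with probability at least $1-\delta$. The rule knows $\mathcal S$ and $p$. For $B\ge2$, let $\mathcal M_{p,B}(\epsilon,\delta)$ be the maximum sample complexity over all $\mathcal S$ with $|\mathcal S|\le B$. Let $\mathcal M_p=\mathcal M_{p,2^W}$. *Fault-tolerant ERM* minimizes the average of (1) over the sample.

Throughout, $\epsilon,\delta\in(0,1/2)$, $\log$ is to base 2, and $1/0=\infty$. The letters $c,C$ denote positive absolute constants whose values may change. A tilde hides powers of $\log(W/\epsilon)$.

## 3. Main Results

We first develop tools that apply to both activations, and then treat threshold and ReLU networks in turn.

### 3.1. General Tools

Signs take values in $\{-,0,+\}$. We use the following standard facts.

**Fact 1.** *(a) Any $m$ affine functions on $\mathbb R^f$ have at most $(2m+1)^f$ sign vectors. Any $m$ polynomials of degree at most $L$ on $\mathbb R^W$ have at most $(CLm)^W$ sign vectors.*

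*(b) Suppose that for all $n$ and all $\mathbf x_1,\dots,\mathbf x_n$, the weight space splits into at most $2^D(2n)^{O(W)}$ classes, on each of which every $\ell(\cdot\,;\mathbf x_i,y)$ varies by at most $\epsilon/16$. Then fault-tolerant ERM needs*

$$O\left(\frac{D+W\log(W/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)$$

*samples.*

Part (a) consists of the bound on the number of faces of a hyperplane arrangement and Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995). For (b), Massart's lemma bounds the Rademacher complexity by $\epsilon/16+O(\sqrt{(D+W\log 2n)/n})$, and Theorem 26.5 of Shalev-Shwartz & Ben-David (2014) applies.

**Warm-up: a single neuron.** Call a linear form on $\mathbb R^f$ *$J$-simple* if it has at most $2J$ nonzero coefficients, all in $\frac1{4f}\mathbb Z\cap[-2f,2f]$. There are at most $(17f^3)^{2J}$ such forms. Our key lemma replaces a randomly thinned sum by a simple form.

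**Lemma 1.** *There is a rule that assigns a $J$-simple form $\psi_{\mathbf z,\xi}$ to each $\mathbf z\in\mathbb R^f$ and $\xi\in\{0,1\}^f$, with the following properties.*

1. *The rule depends on $\mathbf z$ only through the signs of the $J$-simple forms at $\mathbf z$.*
2. *Let the $\xi_i$ be independent with $\Pr[\xi_i=0]=p\le1/2$. Let $\phi:\mathbb R\to\{0,1\}$ be constant on each of the open intervals determined by $m$ breakpoints. Then, for every $\mathbf z$,*

$$\Pr\big[\phi(\psi_{\mathbf z,\xi}(\mathbf z))\ne\phi(\langle\xi,\mathbf z\rangle)\big]\le m(1-p)^J.$$

*If $J\ge f$, we may take $\psi_{\mathbf z,\xi}=\langle\xi,\cdot\rangle$, which makes no error.*

*Proof.* The last claim is immediate, so let $J<f$. For $I\subseteq[f]$, let $\mathrm{gap}(I)$ be the minimum of $|\langle\mathbf c,\mathbf z\rangle|$ over nonzero $\mathbf c\in\{-1,0,1\}^f$ supported in $I$, with $\mathrm{gap}(\emptyset)=\infty$. Put

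$$\beta=\max_{|I|=J}\mathrm{gap}(I).$$

Let $I^*$ attain the maximum, and write $\beta=\langle\mathbf c^*,\mathbf z\rangle$ with $\mathbf c^*\in\{-1,0,1\}^f$ supported in $I^*$.

Choose an inclusion-maximal set $I$ with $\mathrm{gap}(I)>\beta$. Enlarging a set cannot increase its gap, so $|I|<J$. For $i\notin I$ we have $\mathrm{gap}(I\cup\{i\})\le\beta$, and a vector witnessing this must use coordinate $i$. Hence

$$z_i=\langle\mathbf c^{(i)},\mathbf z\rangle+r_i,\qquad|r_i|\le\beta,$$

for some $\mathbf c^{(i)}\in\{-1,0,1\}^f$ supported in $I$. This also holds for $i\in I$, with $r_i=0$. Choose integers $j_i$ with $|j_i|\le4f$ and $|r_i-j_i\beta/(4f)|\le\beta/(4f)$. Let $\psi_{\mathbf z,\xi}$ have coefficient vector

$$\sum_i\xi_i\Big(\mathbf c^{(i)}+\frac{j_i}{4f}\,\mathbf c^*\Big).$$

This form is supported in $I\cup I^*$ and is $J$-simple. It satisfies $|\psi_{\mathbf z,\xi}(\mathbf z)-\langle\xi,\mathbf z\rangle|\le\beta/4$.

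Break all ties in a fixed order. Every choice above is then decided by signs of forms $\mathbf c+\frac j{4f}\mathbf c'$, where $|j|\le4f$ and $\mathbf c,\mathbf c'\in\{-1,0,1\}^f$ have at most $J$ nonzero entries each. These forms are $J$-simple, which proves property 1.

If $\beta=0$, no error occurs. Otherwise an error requires $\langle\xi,\mathbf z\rangle$ to lie within $\beta/4$ of a breakpoint. Condition on $\xi$ outside $I^*$. The $2^J$ possible sums are at least $\beta$ apart, so at most one is this close to a given breakpoint. Each has probability at most $(1-p)^J$. This proves property 2. □

**From neurons to networks.** Fix $J,\mathbf w,\mathbf x,A$ and $R$. The *rounded network* evaluates its neurons in order of level. For an edge $e$ entering $v$, let $z_e$ be $(\mathbf w_A)_e$ times the value already computed at the tail of $e$, and let $\xi_e=1\{e\notin R\}$. Neuron $v$ applies its activation to $\psi_{\mathbf z,\xi}(\mathbf z)$, where Lemma 1 is used with parameter $J_v=\min\{J,f_v\}$.

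**Lemma 2.** *For all $\mathbf w,\mathbf x,A$, the rounded output differs from $h_{\mathbf w_{A\cup R}}(\mathbf x)$ with probability at most $We^{-pJ}$ for a threshold network, and at most $W(W+1)^Le^{-pJ}$ for a ReLU network.*

*Proof.* List the neurons in order of level. Let $H_j$ round the first $j$ neurons and evaluate the others exactly. Condition on $R$ outside the edges entering the $j$th neuron $v$. This fixes the vector $\mathbf z$ at $v$. It also fixes the function $\phi$ that maps the weighted sum at $v$ to the final output. Both are the same in $H_{j-1}$ and $H_j$.

For a threshold network, $\phi$ has at most one breakpoint. For a ReLU network, take an interval on which all values up to some level are affine in the sum at $v$. Each neuron of the next level adds at most one breakpoint in this interval, so the interval splits into at most $W+1$ pieces. Thus $\phi$ has at most $(W+1)^L$ breakpoints. Apply Lemma 1 and sum over the at most $W$ neurons. □

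**Lower bounds for every learning rule.** A large VC dimension of the loss class does not give a lower bound, since one network might tolerate the faults on all the shattered examples. We need pairs of examples on which no network can do well simultaneously. Auxiliary examples, which we call *anchors*, will enforce this.

**Lemma 3.** *Let $\kappa\ge1$ be an absolute constant and let $\eta\ge0$. For each $i$ in a finite set $\mathcal I$, let $z_{i,0},z_{i,1}$ be examples and let $\pi_i$ be a distribution on examples. Suppose that:*

*(a) for every $\theta\in\{0,1\}^{\mathcal I}$, some $\mathbf w_\theta$ satisfies $\ell(\mathbf w_\theta;z_{i,\theta_i})\le\eta$ and $\ell(\mathbf w_\theta;\pi_i)\le\eta$ for all $i$;*

*(b) for every $\mathbf w$ and $i$, we have $\max_b\ell(\mathbf w;z_{i,b})\ge1-\kappa\,\ell(\mathbf w;\pi_i)-\eta$.*

*Then for $\eta\le\epsilon\le c$ and $\delta=1/8$, the sample complexity is at least $c|\mathcal I|/\epsilon^2$.*

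*Proof.* We use Assouad's method. Put $\lambda=1/(\kappa+1)$ and $\alpha=16\epsilon/\lambda\le1/4$. The distribution $\mathcal D_\theta$ first draws $i$ uniformly. With probability $1-\lambda$ it draws an example from $\pi_i$. Otherwise it outputs $z_{i,b}$, where $b=\theta_i$ with probability $1/2+\alpha$. By (a),

$$\ell(\mathbf w_\theta;\mathcal D_\theta)\le\lambda(1/2-\alpha)+\eta.$$

For the learner's output $\mathbf w$, let $b_i$ attain the maximum in (b). Let $q_i=1/2+\alpha$ if $b_i=\theta_i$, and $q_i=1/2-\alpha$ otherwise. The expected loss given $i$ is at least

$$\lambda\big(q_i\,\ell(\mathbf w;z_{i,b_i})+\kappa\,\ell(\mathbf w;\pi_i)\big)\ge\lambda q_i-\eta.$$

Regard $1-b_i$ as an estimate of $\theta_i$. If at least $1/8$ of these estimates are wrong, the excess loss is at least $\lambda\alpha/4-2\eta\ge2\epsilon$.

Draw $\theta$ uniformly. Flipping one bit of $\theta$ changes the law of $n$ examples by at most $16n\alpha^2/|\mathcal I|$ in KL divergence. If $n\le|\mathcal I|/(32\alpha^2)$, Pinsker's inequality shows that each estimate is wrong with probability at least $1/4$. So with probability at least $1/7>\delta$, at least $1/8$ of them are wrong. □

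The same family $\mathcal S$ acts on every example. The following device lets an example select the patterns that matter to it.

A *test* has a name $\tau\in\{0,1\}^m$ and specifies a set of edges to keep. Reserve $2m$ input coordinates $(i,b)\in[m]\times\{0,1\}$ as *flags*, and designate some edges leaving them as *flag edges*. Tests themselves keep no edge leaving a flag. The pattern $A_\tau$ deletes every edge except those kept by the test and the flag edges leaving $(i,1-\tau_i)$, for $i\in[m]$. Let $\mathcal S$ consist of these patterns.

Fix an input $\mathbf x^\circ$ that vanishes on the flags. If a test has required output $y$, its *error* is the probability that the output on $\mathbf x^\circ$ under $A_\tau\cup R$ differs from $y$. Let $Q$ be the subcube of names defined by $\tau_i=b$ for all $(i,b)$ in some set $F$ of flags. The example $z(Q,y)$ has label $y$. Its input equals $2y-1$ on $F$ and equals $\mathbf x^\circ$ elsewhere.

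**Fact 2.** *If $\tau\in Q$, then under $A_\tau$ every network behaves on $z(Q,y)$ exactly as it does on $\mathbf x^\circ$. If $\tau\notin Q$, then $A_\tau$ keeps the flag edges of at least one nonzero flag.*

*Proof.* The flag edges leaving $(i,b)\in F$ are kept exactly when $\tau_i\ne b$. □

So if all tests in $Q$ require $y$, every network has loss on $z(Q,y)$ at least its largest error on these tests. A suitably designed network can use the surviving flag to answer correctly under all other patterns.

### 3.2. Threshold Networks with Deletion Faults

Define

$$K=\sum_vf_v\min\{f_v,\ \log B,\ 1/p\}.$$

**Theorem 1.** *For every threshold architecture, every $B\ge2$ and every $0\le p\le1/2$, fault-tolerant ERM achieves*

$$\mathcal M_{p,B}(\epsilon,\delta)\le O\left(\frac{K\log^2(W/\epsilon)+\log(1/\delta)}{\epsilon^2}\right).$$

In particular $K\le W/p$, whatever the depth and the adversary.

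**Theorem 2.** *Consider the fully connected threshold architecture with $L\ge4$ and $d\ge N\ge C\log(L/\epsilon)$. If $B\ge W^2$, $0\le p\le c$ and $\epsilon\le c$, then*

$$\mathcal M_{p,B}(\epsilon,1/8)\ge\frac{cK}{\epsilon^2\log(L/\epsilon)}.$$

*If $p=0$, then $d\ge N\ge C\log L$ suffices, and the lower bound is $cK/\epsilon^2$.*

**Corollary 1.** *For the fully connected threshold architecture with $L\ge4$, $d\ge N\ge C\log L$ and $\epsilon\le c$,*

$$\mathcal M_0(\epsilon,1/8)=\Theta\left(\frac{d^2N+LN^3}{\epsilon^2}\right).$$

**Proof of Theorem 1.** Fix $\mathbf x_1,\dots,\mathbf x_n$. If the tail of $e$ is an input, let $t_{i,e}$ be that coordinate of $\mathbf x_i$. Otherwise let $t_{i,e}=1$. On input $\mathbf x_i$, edge $e$ contributes either $0$ or $w_et_{i,e}$, in both the true and the rounded network. We prove two bounds, and the smaller one gives the theorem.

*The bound in terms of $p>0$.* Take $J=\lceil\ln(32W/\epsilon)/p\rceil$. For every $v$ and $i$, record the signs of all $J_v$-simple forms at the vector $(w_et_{i,e})_{e\to v}$. By Fact 1(a), the number of possible records is at most

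$$\prod_v\big(2n(17f_v^3)^{2J_v}+1\big)^{f_v}.$$

Setting some coefficients of a simple form to zero leaves it simple. By induction on the level and property 1 of Lemma 1, the record therefore determines the rounded output on each $\mathbf x_i$, for all $A$ and $R$ at once. By Lemma 2, two weight vectors with the same record have losses within $\epsilon/16$. Fact 1(b) applies with

$$D=O\Big(\sum_vf_vJ_v\log W\Big)=O\Big(\log^2(W/\epsilon)\sum_vf_v\min\{f_v,1/p\}\Big).$$

*The bound in terms of $B$.* Let $T$ be a set of pairs $(i,F)$ with $F\subseteq E$. Once the values of all earlier neurons on $T$ are fixed, the weighted sums at $v$ are given by at most $\min\{|T|,n2^{f_v}\}$ distinct linear forms in its weights. So the number of vectors $(h_{\mathbf w_F}(\mathbf x_i))_{(i,F)\in T}$ is at most

$$\prod_v\big(2\min\{|T|,n2^{f_v}\}+1\big)^{f_v}.\tag{2}$$

When $T$ contains all pairs, this is $2^{O(W^2+W\log n)}$. By Hoeffding's inequality and a union bound, there are sets $R_1,\dots,R_m$, with $m=O((W^2+W\log n)/\epsilon^2)$, such that averaging over them approximates the probability in (1) within $\epsilon/32$ for all $\mathbf w$, $\mathbf x_i$, $y$ and $A$.

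Now apply (2) to the at most $nBm$ pairs $(i,A\cup R_j)$ with $A\in\mathcal S$. Fact 1(b) applies with

$$D=O\Big(\sum_vf_v\min\{f_v,\log B\}+W\log(W/\epsilon)\Big).\qquad\square$$

**Proof of Theorem 2.** We store a $k$-bit number in a single weight, as the point at which a neuron switches from 0 to 1 along a sequence of $2^k+1$ patterns. The anchors force every network to switch somewhere, and a further test fails at the switch. To do well, the learner must place the switch where the distribution rarely tests it.

*Step 1: the parts of the network.* Let $r=1$ if $p=0$, and $r=\lceil C_1\log(L/\epsilon)\rceil$ otherwise, where $C_1$ is a large constant. A *block* is a set of $r$ neurons in one layer. It *carries* a bit if at least 99% of its neurons output that bit.

A *source* is a node whose value is 1 for every $\mathbf w$. In the input layer, the sources are $\lfloor d/4\rfloor$ coordinates on which $\mathbf x^\circ$ equals 1. Elsewhere $\mathbf x^\circ$ is zero. In each hidden layer, the sources are $\lfloor N/4\rfloor$ neurons whose incoming edges are always deleted, so that they output $\sigma(0)=1$.

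Each hidden layer also contains a *main* block, two *override* blocks $O_0,O_1$, two single neurons $u,v$, and $\lfloor N/(8r)\rfloor$ pairs of *storage* blocks. These parts are disjoint. A neuron *reads* a block of the previous layer through the $r$ edges from that block and the $r$ edges from the first $r$ sources. The flag edges join every flag to $O_0$ and $O_1$ in layer 1.

We use either the storage blocks of layer 1, and put $f=d$, or those of layers $2,\dots,L-3$, and put $f=N$. Let

$$k=\big\lfloor\min\{f,\log B,1/p\}/1000\big\rfloor\ge1.$$

In the layer before each storage layer, call $k+1$ sources *digits* and the remaining sources, at least $f/8$ of them, *memories*. A *slot* consists of a pair of storage blocks and a memory in the previous layer. If $G$ is the number of slots, the two options give, respectively,

$$Gk\ge\frac{c\,dN}{r}\min\{d,\log B,1/p\},\qquad Gk\ge\frac{c(L-4)N^2}{r}\min\{N,\log B,1/p\}.$$

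We choose the better option. Since $d\ge N$, it has $Gk\ge cK/r$.

*Step 2: the tests.* Let $g$ be a slot in layer $l$, let $\circ\in\{\vee,\wedge\}$, and let $0\le a,a'\le2^k$. The test $(g,\circ,a,a')$ keeps the following edges.

- Each neuron of the first storage block keeps its edges from the memory and from the digits at which the binary expansion of $a$ has a 1. The second block does the same with $a'$.
- In layer $l+1$, neuron $u$ reads the first block and $v$ reads the second.
- Each neuron of the main block in layer $l+2$ keeps its edges from $u$, from $v$, and from source $r+1$ if $\circ=\vee$, or source $r+2$ if $\circ=\wedge$.
- Every later main block reads the previous main block. Every override block after layer 1 reads its predecessor.
- The output neuron reads the last main block and keeps its edges from $O_0$ and $O_1$.

Each slot has eleven kinds of test. Kinds 1–8 consist of one test each. In kinds 9–11, $a$ ranges over $0\le a<2^k$.

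| Kind | Test | Required output |
|---|---|---|
| 1–8 | $(g,\circ,a,a')$ with $a,a'\in\{0,2^k\}$ | $1\{a=2^k\}\circ1\{a'=0\}$ |
| 9 | $(g,\vee,a,a)$ | 1 |
| 10 | $(g,\wedge,a,a)$ | 0 |
| 11 | $(g,\wedge,a+1,a)$ | 0 |

The name of a test encodes its slot, its kind and the $k$ bits of $a$, with zeros in place of these bits for kinds 1–8. Its length is $\lceil\log G\rceil+4+k\le d/4$, so there is room for the flags. Also $|\mathcal S|\le11W2^k\le B$.

The anchors of $g$ are the ten examples $z(Q,y)$ in which $Q$ fixes the slot $g$ and one of the first ten kinds, and $y$ is the required output. Let $\mathcal I$ be the set of pairs $(g,j)$ with $j\in[k]$. Let $\pi_{(g,j)}$ be uniform on the anchors of $g$. Let $z_{(g,j),b}=z(Q,0)$, where $Q$ fixes the slot $g$, kind 11, and the value $1-b$ for the $j$th bit of $a$.

*Step 3: condition (a) of Lemma 3, with $\eta=\epsilon$.* Let $\theta_g\in\{0,\dots,2^k-1\}$ have bits $\theta_{(g,j)}$. Define $\mathbf w_\theta$ as follows.

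- Edges into a first storage block have weights $1,2,\dots,2^k$ from the digits, and $-\theta_g-1/2$ from the memory of slot $g$. The second block has the opposite weights.
- Reading uses weight 2 from the block and $-1$ from the sources.
- A main block has weight 2 from $u$ and $v$, and weights $-1,-3$ from sources $r+1,r+2$.
- Flag edges have weight $1$ into $O_0$ and $-1$ into $O_1$. The output has weight $3$ from $O_0$ and $-3$ from $O_1$.

All other weights are zero. Without random faults, the main block computes $1\{a>\theta_g\}\circ1\{a'\le\theta_g\}$. This is the required output for every test of slot $g$ except $(g,\wedge,\theta_g+1,\theta_g)$. That test lies in none of the subcubes defining the anchors or the examples $z_{i,\theta_i}$.

Now fix one of these examples $z(Q,y)$ and any test $\tau$, with storage layer $l$. Consider the following groups of $r$ independent events.

- For each of the two storage blocks in use, and for the main block of layer $l+2$: the events that its individual neurons lose a kept incoming edge to $R$.
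- For each kept bundle of $r$ edges into one neuron, from a block or from the first $r$ sources: the losses of these edges.
- If $\tau\notin Q$, fix a nonzero flag whose edges are kept. For each override block of layer 1: the losses of the $r$ edges from this flag.

There are $O(rL)$ groups, and every event has probability at most $1/200$. By Hoeffding's inequality and the choice of $r$, with probability at least $1-\epsilon$ no more than 1% of the events occur in any group. For $p=0$ this is certain.

In that case every neuron that reads a block carrying a bit recovers that bit, since $2(0.98r)-r>0$ and $2(0.01r)-0.99r<0$. Let $b,o_0,o_1$ be the bits carried by the last main and override blocks. The weighted sum at the output is within $0.17r$ of

$$r\,(2b-1+3o_0-3o_1).$$

If $\tau\in Q$, then $o_0=o_1=1$, and the output is $b=y$. If $\tau\notin Q$, then $o_y=0$ and $o_{1-y}=1$, and the output is again $y$. This proves (a).

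*Step 4: condition (b).* Fix an arbitrary $\mathbf w$ and a slot $g$. Let $\zeta$ be the largest loss on an anchor of $g$. By Fact 2, all tests of kinds 1–10 have error at most $\zeta$. We show that some test of kind 11 has error at least $1-29\zeta$. We may assume $\zeta<1/29$.

On input $\mathbf x^\circ$ and under the test $(g,\circ,a,a')$, the values of $u$ and $v$ depend on disjoint sets of edges. They are therefore independent bits, with means $q_a$ and $q'_{a'}$, say. The rest of the network depends on $a,a'$ only through these two bits. So the output is 1 with probability $\Phi_\circ(q_a,q'_{a'})$, where $\Phi_\circ:[0,1]^2\to[0,1]$ is affine in each variable. In particular, it is 1-Lipschitz in each variable.

The $\vee$ tests among kinds 1–8 give $|q_{2^k}-q_0|\ge1-2\zeta$ and $|q'_0-q'_{2^k}|\ge1-2\zeta$. After exchanging the names of the two values of $u$ or of $v$ if necessary,

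$$q_0,\ q'_{2^k}\le2\zeta,\qquad q_{2^k},\ q'_0\ge1-2\zeta.$$

By kinds 1–8, $\Phi_\circ$ is then within $5\zeta$ of the truth table of $\circ$ at the four corners of the square. Hence, on the whole square,

$$|\Phi_\wedge(q,q')-qq'|\le5\zeta,\qquad|1-\Phi_\vee(q,q')-(1-q)(1-q')|\le5\zeta.$$

The anchors now give, for all $0\le a\le2^k$,

$$q_aq'_a\le6\zeta,\qquad(1-q_a)(1-q'_a)\le6\zeta.\tag{3}$$

Choose $a<2^k$ with $q_a\le1/2<q_{a+1}$. By (3), $q'_a\ge1-12\zeta$ and $q'_{a+1}\le12\zeta<1/2$. Using (3) again, $q_{a+1}\ge1-12\zeta$. The test $(g,\wedge,a+1,a)$ therefore has error at least $1-29\zeta$.

For each $j$, this test lies in the subcube of $z_{(g,j),0}$ or of $z_{(g,j),1}$. Since $\zeta\le10\,\ell(\mathbf w;\pi_{(g,j)})$, condition (b) holds with $\kappa=290$. Lemma 3 gives the lower bound $cGk/\epsilon^2\ge cK/(r\epsilon^2)$. □

**Proof of Corollary 1.** The lower bound is Theorem 2. Put $K_0=d^2N+LN^3$. For $p=0$ the loss is binary. A neuron above the first layer sees at most $2^N$ input vectors, so the argument for (2) bounds the growth function of the loss class by $2^{O(K_0)}n^{dN}$. Since $\log K_0=O(d)$, this class has VC dimension $O(K_0)$. The usual uniform convergence bound for VC classes completes the proof. □

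**Remark 1.** *The random faults can be injected on purpose. In a fully connected threshold network, let $\mathcal S_\rho$ allow the deletion of any fraction at most $\rho$ of the edges entering each layer. Suppose $N\ge3\ln(2L/\epsilon)/p$. By Chernoff's bound, the loss under $(\mathcal S_\rho,p)$ exceeds the loss under $(\mathcal S_{\rho+2p},0)$ by at most $\epsilon/2$. So $\tilde O(W/(p\epsilon^2))$ samples yield a network that, when run with private DropConnect against budget $\rho$, is within $\epsilon$ of the best deterministic network against budget $\rho+2p$.*

### 3.3. ReLU Networks with Deletion Faults

A ReLU neuron passes on a real number, so the simple forms of successive levels compose. This leads to an exponential dependence on depth, which we show to be necessary.

**Theorem 3.** *For every ReLU architecture of depth $L$ and every $0\le p\le1/2$, fault-tolerant ERM achieves*

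$$\mathcal M_p(\epsilon,\delta)\le O\left(\frac{W\log(W/\epsilon)\cdot\min\big\{W,\ (CL\log(W/\epsilon)/p)^L\big\}+\log(1/\delta)}{\epsilon^2}\right).$$

*Moreover, $\mathcal M_0(\epsilon,\delta)\le O((W^2+\log(1/\delta))/\epsilon^2)$.*

**Theorem 4.** *Let $F\ge8$ and $s\ge1$ be integers, let $0\le p\le1/(600F^2)$, and let $W\ge C(3F)^s$. There is a ReLU architecture with at most $W$ edges and depth $4s+4$ such that, for $Cp\le\epsilon\le c$,*

$$\mathcal M_p(\epsilon,1/8)\ge\frac{c\,WF^s}{\epsilon^2}.$$

These theorems have three consequences for the worst case over ReLU architectures.

- For $p=0$, take $s=1$ and $F=\lfloor cW\rfloor$. The complexity is $\Theta(W^2/\epsilon^2)$, already at depth 8.
- For fixed $L\ge8$, small $p>0$, small constant $\epsilon$ and large $W$, take $F$ of order $p^{-1/2}$. The complexity lies between $\Omega(W(c/p)^{L/8-1})$ and $\tilde O(Wp^{-L})$.
- For constant $p>0$ and $\epsilon$, the complexity is at most $W^{1+o(1)}$ when $L=o(\log W/\log\log W)$. In contrast, for every $\gamma>0$, a large constant $F$ gives a constant $p>0$ at which depth $O(\log W)$ requires $\Omega(W^{2-\gamma})$ samples.

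**Proof of Theorem 3.** Let $p>0$ and $J=\lceil\ln(32W(W+1)^L/\epsilon)/p\rceil$. For each input $\mathbf x_i$, define sets of polynomials in $\mathbf w$ as follows. The set $\mathcal P_0$ consists of the constant 0 and the at most $W$ coordinates of $\mathbf x_i$ that have an outgoing edge. The set $\mathcal P_l$ consists of $\mathcal P_{l-1}$ and all polynomials

$$\sum_{j=1}^{2J}c_j\,w_{e_j}P_j,\qquad e_j\in E,\quad P_j\in\mathcal P_{l-1},$$

where each $c_j$ is one of the at most $17W^3$ possible coefficients of simple forms in at most $W$ variables. Then $|\mathcal P_l|\le(18W^4|\mathcal P_{l-1}|)^{2J}$. Hence $\log|\mathcal P_L|=O((2J)^L\log W)$, and all degrees are at most $L$.

Fix the signs of all these polynomials, and fix $i$, $A$ and $R$. We claim that the rounded sum at each neuron of level $l$ is given by a fixed member of $\mathcal P_l$. By induction, each earlier ReLU neuron outputs a fixed member of $\mathcal P_{l-1}$, because its sign is known. Every simple form in the vector $\mathbf z$ at level $l$ is then in $\mathcal P_l$. The signs of these forms determine $\psi_{\mathbf z,\xi}$, which proves the claim.

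The signs therefore determine the rounded output for all $i$, $A$ and $R$. Lemma 2 and Fact 1 apply with $D=O(W(2J)^L\log W)$.

For the quadratic bound, fix $\mathbf x_i$, a set of deleted edges and a set of active neurons. Every weighted sum becomes a polynomial of degree at most $L$. There are at most $nW4^W$ such polynomials in all, and their signs determine the output on each $\mathbf x_i$ under every deletion. This gives $2^{O(W^2)}n^W$ classes, and Fact 1(b) applies. For $p=0$, the same count shows that the binary loss class has VC dimension $O(W^2)$. □

**Proof of Theorem 4.** We build a subnetwork that converts a pattern into an exact $F^s$-bit number despite the random faults. We then force every network to cross a forbidden interval as this number increases. Here a *source* is an input coordinate on which $\mathbf x^\circ$ equals 1.

*Step 1: adders.* An adder of order 0 for binary position $i$ is a neuron with one edge from a source, of intended weight $2^i$. To *set* an adder to a number, keep such an edge exactly when the corresponding bit is 1, and keep all other edges of the adder.

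An adder of order $j+1$ contains three disjoint copies of the following unit: $F$ adders of order $j$ for disjoint sets of positions, and a neuron that sums their outputs. It outputs the median of the three sums $t_1,t_2,t_3\ge0$, using

$$t=(t_1-t_2)_+,\qquad\mathrm{median}=t_1-t+(t_3-t_1+t)_+-(t_3-t_2-t)_+.$$

The median takes 12 edges and three levels. An adder of order $s$ thus handles $F^s$ positions and has depth $4s+1$. Its number of edges satisfies $n_{j+1}=3F(n_j+1)+12$ with $n_0=1$, so $n_s\le3(3F)^s$. With the intended weights, its failure probability satisfies $p_0\le p$ and

$$p_{j+1}\le3F^2(p_j+p)^2+12p.$$

Since $F^2p\le1/600$, induction gives $p_j\le13p$ for all $j$.

*Step 2: the architecture and the tests.* Put $k=F^s-4$, $T=2^{k+3}$ and $G=\lfloor W/4\rfloor$. Two neurons $u,v$ each receive edges from their own adder of order $s$, from $G$ memory sources, and from two reference sources. A *hinge* neuron receives edges from $u$ and from a source. The output receives edges from $u$, $v$, the hinge, three bias sources, and all flags.

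Fix a slot $g\in[G]$ and a number $0\le\theta_g<2^k$. A *view* of $u$ or $v$ specifies the edges kept in computing that neuron.

- View $a\in\{0,\dots,T\}$ sets the adder to $a$ and keeps the edges from the adder and from memory $g$. The intended value is $T+a-8\theta_g-4$.
- A reference view keeps a single edge from a reference source. The reference views $\rho_0,\rho_1$ of $u$ have intended values $T-2,T+2$. The reference views $\lambda_0,\lambda_1$ of $v$ have intended values $T-1,T-3$.

The output has three modes, each with its own bias edge. Modes $\mathsf P$ and $\mathsf Q$ keep the edges from $u$ and $v$. Their intended outputs are $\sigma(u-v)$ and $\sigma(u-v-2)$. Mode $\mathsf H$ keeps the edge from $u$ and the edges into and out of the hinge. Its intended output is

$$\sigma\big(u+2(T-u)_+-T-3\big)=\sigma(|u-T|-3).$$

A test consists of a slot, a mode and views. Each slot has twelve kinds of test, listed with their required outputs:

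$$\mathsf P(\rho_0,\lambda_0)=0,\quad\mathsf Q(\rho_1,\lambda_0)=1,\quad\mathsf P(\rho_0,\lambda_1)=1,\quad\mathsf H(\rho_0)=0,\quad\mathsf H(\rho_1)=0,\tag{4}$$

$$\mathsf P(0,\lambda_1)=0,\quad\mathsf P(T,\lambda_0)=1,\quad\mathsf H(0)=1,\quad\mathsf H(T)=1,\tag{5}$$

$$\mathsf P(a,a)=1,\quad\mathsf Q(a+1,a)=0,\quad\mathsf H(a)=1\qquad(0\le a<T).\tag{6}$$

Names encode the slot, the kind and $a$, as before. The architecture has $2G+O((3F)^s+\log W)\le W$ edges and depth $4s+4$. The first eleven kinds give the anchors of $g$, and $\pi_{(g,j)}$ is uniform on them. The example $z_{(g,j),b}$ selects the tests $\mathsf H(a)$ of the last kind in which the $j$th bit of $\lfloor a/8\rfloor$ equals $1-b$.

*Step 3: condition (a) of Lemma 3.* Use the intended weights, where $\theta_g$ has bits $\theta_{(g,j)}$. Without random faults, the only failing tests are the $\mathsf H(a)$ with $|a-8\theta_g-4|\le2$. All of these have $\lfloor a/8\rfloor=\theta_g$, so no anchor and no $z_{i,\theta_i}$ selects them. Random faults add $O(p)$ to each error, by Step 1 and because a test keeps only $O(1)$ edges outside the adders.

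Give the flag edges a positive weight exceeding every possible absolute value of the remaining sum at the output. By Fact 2, a pattern outside the selected subcube then gives the correct label with probability at least $1-p$. So (a) holds with $\eta=O(p)$.

*Step 4: condition (b).* Fix an arbitrary $\mathbf w$ and a slot $g$. Ignore the random faults outside the adders. This changes each test's error by at most $C_2p$, for an absolute constant $C_2$. Let $\zeta$ be $C_2p$ plus the largest loss on an anchor of $g$. We show that some test of the last kind has error at least $1-8\zeta$. We may assume $\zeta<1/8$.

Let $X_a$ and $Y_a$ be the contributions of $u$ and $v$ to the output sum under view $a$. In any test, the contributions of $u$ and $v$ are independent. Let $\mu_0,\mu_1,\nu_0,\nu_1$ be the deterministic contributions under $\rho_0,\rho_1,\lambda_0,\lambda_1$. Modes $\mathsf P$ and $\mathsf Q$ output $\sigma(X+Y+\gamma_1)$ and $\sigma(X+Y+\gamma_2)$, where $\gamma_1,\gamma_2$ are their bias weights. Put $\Delta=\gamma_1-\gamma_2$.

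The tests in (4) are now deterministic and have error below 1, so they hold. The first two give

$$\mu_0+\Delta<\mu_1.\tag{7}$$

Comparing the $\mathsf P$ tests of (4) and (5) gives

$$\Pr[X_0<\mu_0]\ge1-\zeta,\qquad\Pr[X_T>\mu_0]\ge1-\zeta.\tag{8}$$

In particular, the weight from $u$ to the output is nonzero. So mode $\mathsf H$ outputs $\sigma(\varphi(X))$, where $\varphi$ is an affine function plus a multiple of one ReLU of an affine function. Such a function is convex or concave. By (5) and (8), $\varphi$ is nonnegative at some point on each side of $\mu_0$, while $\varphi(\mu_0)<0$. Hence it is convex. By (4), it is negative at every $t$ with $\mu_0\le t\le\mu_1$.

For $a<T$, let $m_a$ be a median of $Y_a$, and put $c_a=-m_a-\gamma_1$. Test $\mathsf P(a,a)$ fails if $X_a<c_a$ and $Y_a\le m_a$. Test $\mathsf Q(a+1,a)$ fails if $X_{a+1}\ge c_a+\Delta$ and $Y_a\ge m_a$. By independence,

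$$\Pr[X_a<c_a]\le2\zeta,\qquad\Pr[X_{a+1}\ge c_a+\Delta]\le2\zeta.\tag{9}$$

Put $c_T=\mu_0$. By (8), the first inequality of (9) also holds for $a=T$. Together, (8) and (9) give $c_0<\mu_0$. So some $a<T$ has $c_a<\mu_0\le c_{a+1}$. By (7) and (9),

$$\Pr[\mu_0\le X_{a+1}\le\mu_1]\ge1-4\zeta.$$

Thus $\mathsf H(a+1)$ has error at least $1-4\zeta$. Since $\mathsf H(T)$ has error at most $\zeta$, we have $a+1<T$. For every $j$, this test is therefore selected by $z_{(g,j),0}$ or by $z_{(g,j),1}$.

Restoring the ignored faults gives (b), with an absolute constant $\kappa$ and $\eta=O(p)$. Lemma 3 applies with $|\mathcal I|=Gk\ge cWF^s$. □

## 4. Conclusion and Discussion

We have determined the worst-case sample complexity of fully connected threshold networks under adversarial and random deletions, and shown how depth governs the same problem for ReLU networks. The proofs point to a common cause. An adversary who selects edges can probe many bits of each weight, and the learner must get all of those bits right. Random deletions leave only $\tilde O(1/p)$ bits per weight visible in a threshold network. A deep ReLU network can correct the random errors and expose the other bits again.

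Some questions remain. Our lower bounds use designed families $\mathcal S$. They do not determine the complexity of a particular adversary, such as one that deletes any $k$ edges. They also require $p$ to be below an absolute constant. For ReLU networks, we have determined the exponent of $1/p$ only up to a constant factor.

**Computational aspects.** The rounded network appears only in the analysis. The learning rule is plain fault-tolerant ERM, and the upper bounds hold uniformly over all weights. They therefore also bound the generalization gap of the faulty loss for a network found by any heuristic. We make no claim that this loss can be evaluated or minimized efficiently.

**Other variations.** The bounds in terms of $p$ do not require the adversarial faults to be deletions. Suppose the adversary may replace each weight by one of $q\ge2$ fixed affine functions of it, subject to any joint constraints. This covers stuck-at values, sign flips and changes of scale. Lemmas 1 and 2 are unchanged, and each term of a simple form has at most $q$ times as many possibilities. So those bounds in Theorems 1 and 3 hold with an extra factor $O(\log q)$. An adversary who sees the random faults before acting is not covered by our proofs.
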